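# Box-constrained vector optimization: the steepest descent flow admits no efficient "a priori" scalarization

Claude

*Autonomous unpublished manuscript*

**Summary.** Multiobjective steepest descent weights its objectives adaptively. We ask whether the point it selects can also be found by solving a scalar problem chosen in advance. We work in continuous time, with rational data written in binary and no bound on the numbers of variables and objectives. For quadratic objectives whose Hessians lie within any fixed positive distance of the identity, approximating the limit of the trajectory to a suitable constant accuracy is EXPTIME-hard. Hence, unconditionally, no polynomial-time scalarization reproduces this limit. This holds for the affine scaling flow of Miglierina, Molho and Recchioni and for the Euclidean flow. For linear objectives on a cube, predicting the limit of the affine scaling flow from the centre is PSPACE-complete, and the hardness persists for all but an exponentially small fraction of the starting points. In contrast, for smooth convex objectives and small steps, the discrete method proposed by those authors minimizes an exponential scalarization.

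**Keywords:** Multi-objective optimization, steepest descent, scalarization, interior point trajectories, computational complexity.

## 1 Introduction

Let $B=[-1,1]^n$, let $\Sigma$ be the unit simplex of $\mathbf R^s$, and let $\|\cdot\|$ be the Euclidean norm. We write $v^+=\max\{v,0\}$ and $v^-=(-v)^+$. Given a continuously differentiable map $F=(F_1,\dots,F_s)$ with Jacobian matrix $J$, we consider the problem

$$\min_{x\in B}F(x).\tag{1}$$

**Definition 1.** *A point $x^*\in B$ is Pareto optimal if every $x\in B$ with $F(x)\le F(x^*)$ componentwise satisfies $F(x)=F(x^*)$.*

Put $D(x)=\operatorname{diag}(1-x_k^2)$. Miglierina, Molho and Recchioni [15] introduced the system

$$\dot x=-D(x)^2J(x)^T\hat\lambda(x),\qquad \hat\lambda(x)\in\operatorname*{argmin}_{\lambda\in\Sigma}\|D(x)J(x)^T\lambda\|,\qquad x(0)\in\operatorname{int}B.\tag{2}$$

Replacing $D$ by the identity gives the *Euclidean system*, the continuous form of the standard multiobjective steepest descent method [3], [10], [11], [14].

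The stated advantage of these methods is that no scalarization is chosen beforehand. For convex objectives, however, every Pareto optimal point minimizes some weighted sum. The substantial question is therefore whether a suitable scalar problem can be *computed* in advance.

**Definition 2.** *An efficient a priori scalarization of accuracy $\gamma$, for a class of instances $(F,x(0))$, is a pair of polynomial-time algorithms. The first builds a scalar problem of any form from the instance. The second solves it approximately and returns a point within $\gamma$ of $\lim_{t\to\infty}x(t)$ in the maximum norm.*

We prove three results.

1. For quadratic objectives within any fixed positive distance of one spherical paraboloid, approximating the limit from $x(0)=0$ to a suitable constant accuracy is EXPTIME-hard, for both systems. No efficient a priori scalarization of that accuracy exists (Theorem 1 and Corollary 1).
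2. For linear objectives, predicting the limit of (2) from $x(0)=0$ is PSPACE-complete. The hard instances remain hard from a uniformly random starting point (Proposition 1 and Theorem 2).
3. Algorithm A of [15] updates the weights by one multiplicative step per iteration. For convex $C^2$ objectives and small steps, its accumulation points minimize an exponential scalarization whose reference point is close to the initial objective vector (Theorem 3).

The first two results concern continuous time. Their instances have polynomially many variables and objectives, and coefficients with polynomially many bits. Finding *some* Pareto optimal point of these instances is easy.

Attouch, Garrigos and Goudou [3] showed by a planar example that Euclidean trajectories differ from those of a weighted sum and of the maximum of the objectives. We know of no published result that excludes all efficient scalarizations. PSPACE-hardness is known for the solution selected by the simplex method [9], for online gradient descent [8], and for specially built Lipschitz or polynomial vector fields [12], [6]. Kawamura [12] also obtains EXPSPACE-hardness under a weakened Lipschitz condition. Here the vector field is prescribed by the method, and only linear or almost identical convex quadratic objectives can be chosen.

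Several devices are borrowed. We use Bennett's history tape [5], the stack encoding of [17], Fredkin's second-order recurrence [18] and a two-phase clock as in [7]. The counters of Section 4 are a variant of Kawamura's tableau [12]. The polynomial space bound combines Ko's use of Euler's method [13] with a Bregman estimate of the type in [1]. The link between multiplicative weights and exponential potentials is classical [2].

Section 2 studies the dynamics and introduces the tools. Sections 3 and 4 treat quadratic and linear objectives. Section 5 treats Algorithm A.

## 2 The dynamics of the steepest descent system

In Sections 2–4 the constants in $O(\cdot)$ are absolute. Let $d(x)$ be the right-hand side of (2), and put $\sigma(x)=\|D(x)^{-1}d(x)\|$. By the optimality conditions for $\hat\lambda$, a vector $d$ equals $d(x)$ exactly when $d=-D^2J^T\lambda$ for some $\lambda\in\Sigma$ supported on the indices that maximize $\nabla F_i^Td$. Moreover,

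$$\max_i\nabla F_i(x)^Td(x)=-\sigma(x)^2.\tag{3}$$

The following lemma uses additional objectives to keep prescribed functions $G_j$ from decreasing. We call these functions *ratchets*. The lemma also holds for $D=I$.

**Lemma 1.** *Let the objectives be $F_0$ and $F_0-M_jG_j$, with $M_j>0$. Suppose that at a point $x$ a vector $d$ and numbers $\mu_j\ge0$ satisfy*

$$D^{-2}d=-\nabla F_0+\sum_j\mu_j\nabla G_j,\qquad \nabla G_j^Td\ge0,\qquad \mu_j\nabla G_j^Td=0,\tag{4}$$

*and $\sum_j\mu_j/M_j\le1$. Then $d=d(x)$ and $\nabla F_0^Td=-\sigma(x)^2$.*

*Proof.* Take $\lambda_j=\mu_j/M_j$ and $\lambda_0=1-\sum_j\lambda_j$. Then $d=-D^2J^T\lambda$. Every objective has derivative at most $\nabla F_0^Td$ along $d$, with equality on the support of $\lambda$. ∎

A *circuit* is a finite list of *gates*. Each gate outputs the positive part of a rational affine combination of the inputs and of earlier outputs. We call that combination its *argument*. Circuits compute minima, maxima, absolute values, Boolean operations, and

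$$\operatorname{sat}(v)=\min\{v^+,1\},\qquad \operatorname{clip}(v,\omega)=\max\{-\omega,\min\{v,\omega\}\}.$$

Multiplying all constant terms of a circuit $f$ by a new input $\nu$ gives its *homogenization* $\hat f$. It satisfies $\hat f(\nu,\nu y)=\nu f(y)$ for $\nu\ge0$.

Let $L_{ki}$ be the coefficient of gate $i$ in the argument of gate $k$. Define the *priorities* backwards by $b_i=1+16\sum_kb_k\lceil|L_{ki}|\rceil$. They have polynomial bit size, they equal $1$ for gates that feed no other gate, and

$$\sum_kb_k|L_{ki}|\le b_i/16.\tag{5}$$

Next let $\psi(x)=\frac12\sum_kx_k\operatorname{artanh}x_k$, so that $\nabla^2\psi=D^{-2}$. In the coordinates $\theta=\nabla\psi(x)$, system (2) reads $\dot\theta=-J^T\hat\lambda$. Write $m_k=(1-x_k^2)^2=m(\theta_k)$, so that $\dot x_k=m(\theta_k)\dot\theta_k$.

If $x_k=\tanh\zeta$, then $\theta_k=\zeta/2+\sinh(2\zeta)/4$ and $m^{-1/2}=\cosh^2\zeta$. Thus $m$ is even, decreases in $|\theta|$, and satisfies

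$$\begin{gathered}\max\{1,|\theta|\}\le m(\theta)^{-1/2}\le1+2|\theta|,\qquad |(m^{-1/2})'|\le2,\qquad |(\log m)'|\le4,\\ m(\theta)=\big(1+O(\theta^{-1/2})\big)/(4\theta^2)\quad\text{for }\theta\ge1.\end{gathered}\tag{6}$$

We denote by $\mathcal D(z,x)=\psi(z)-\psi(x)-\nabla\psi(x)^T(z-x)\ge0$ the Bregman distance.

**Proposition 1.** *Let $F(x)=Cx$ with $C$ rational.*

*(a) System (2) has a unique global solution from every interior point.*

*(b) One can compute in polynomial time a number $H>0$ such that $\|d(x)\|_\infty\le H\sigma(x)^2$ on $\operatorname{int}B$. Every solution converges.*

*(c) The limit from $x(0)=0$ can be computed within $2^{-b}$ in space polynomial in $b$ and the size of $C$.*

*Proof.* If $0\in C^T\Sigma$, then $d\equiv0$. Assume otherwise.

(a) In the coordinates $\zeta_k=\operatorname{artanh}x_k$ the system is $\dot\zeta=-Dg$, where $g$ minimizes $\|Dg\|$ on $C^T\Sigma$. Let $\bar D,\bar g$ correspond to a point at $\zeta$-distance $\eta\le1$. Then $\bar D_{kk}=(1+O(\eta))D_{kk}$, and conversely. Adding the two variational inequalities gives

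$$\|\bar D(g-\bar g)\|^2\le g^T(\bar D^2-D^2)(g-\bar g)\le O(\eta)\,\|Dg\|\,\|\bar D(g-\bar g)\|.$$

Hence $\|Dg-\bar D\bar g\|=O(\eta)\|Dg\|$. The field is therefore bounded and Lipschitz, which proves (a). Moreover, the unit field $-Dg/\|Dg\|$ has an absolute Lipschitz constant.

(b) By Carathéodory's theorem, choose $\hat\lambda$ so that the rows $C_I$ in its support are affinely independent. Since $C_Id=-\sigma^2\mathbf 1$, they are linearly independent, and

$$d=-\sigma^2D^2C_I^T(C_ID^2C_I^T)^{-1}\mathbf 1.$$

For a matrix $A$ of full row rank and a positive diagonal matrix $W$, the vector $WA^T(AWA^T)^{-1}y$ is a convex combination of the basic solutions of $Av=y$. This is the transposed form of the Cauchy–Binet identity in [4]. Cramer's rule now supplies $H$. Since $\int_0^\infty\sigma^2<\infty$ by (3), the solution converges.

(c) Rescale time so that $|C_{ik}|\le1$. Then $|\theta_k(t)|\le t$, and so $\psi(x(t))\le n\log(1+8t)$. For $t\le T$, (3) gives

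$$\frac d{dt}\mathcal D(x(T),x(t))=\hat\lambda^T\big(F(x(T))-F(x(t))\big)\le-\int_t^T\sigma^2.$$

Integration yields $\int_0^Tt\sigma^2dt\le n\log(1+8T)$. For $T\ge2$, dyadic summation and the Cauchy–Schwarz inequality give

$$\int_T^\infty\sigma^2=O\Big(\frac{n\log T}T\Big),\qquad \int_0^T\sigma=O(\sqrt n\log T).$$

The second integral is the length of the curve $\zeta$, whose total length is infinite because $Dg$ never vanishes. By (b), the solution is within $2^{-b-1}$ of its limit after a length $\ell$ polynomial in $b$ and the size of $C$.

Apply Euler's method to the unit field over this length, with $2^{O(\ell+b)}$ steps and polynomially many bits. At each step replace $D$ by a rational matrix with small relative error, which the estimate in (a) permits, and find $g$ by enumerating supports. This uses polynomial space. ∎

## 3 Quadratic objectives

Fix a language $\mathcal L\in\mathrm{EXPTIME}$, a deterministic one-tape machine deciding it, and a word $w$. Let $\mathcal L(w)\in\{0,1\}$ be the answer. Let $N\ge2$ be a power of two exceeding the running time, with $\log N$ polynomial in $|w|$. We first describe a curve that performs the computation. We then choose objectives whose trajectory follows this curve exactly.

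**Lemma 2.** *There are a circuit $f:\mathbf R^4\to\mathbf R^4$, depending only on the machine, and points $r_j\in[0,1]^4$ such that*

$$r_{j+1}=r_{j-1}+f(r_j)\qquad(j\ge1).$$

*The points $r_0,r_1$ are rational and computable in polynomial time, and the first coordinate of $r_N$ is $\mathcal L(w)$.*

*Proof.* Represent the tape by two stacks. At every step, push the transition just used onto a third stack. Give all stacks bottom markers, and let the halting states idle forever.

With symbols $1,\dots,A$, encode a stack $a_1a_2\cdots$, top first, by $\sum_i2a_i(2A+2)^{-i}$. Different top symbols give disjoint closed subintervals of $[0,1]$. Encode the states by distinct rationals in $[0,1]$, with acceptance $1$ and rejection $0$. Let $r_j$ consist of the state and the three stacks after $j$ steps.

Replacing a given top symbol by a given word is an invertible affine operation on the code. The state and the three top symbols determine both the next and the previous transition. Hence $r_{j+1}-r_{j-1}=f_E(r_j)$ when $r_j\in E$, where $E$ ranges over finitely many disjoint closed rational boxes and each $f_E$ is affine. For a large integer $K$, take componentwise

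$$f(r)=\sum_E\operatorname{clip}\big(f_E(r),(1-K\operatorname{dist}_{\ell_1}(r,E))^+\big).\qquad∎$$

The curve has parameter $\tau\in[0,\frac12]$, and a prime denotes $d/d\tau$. Each gate $i$ has a variable $X_i$ with $X_i(0)=0$, and its output is $u_i=X_i'$. Its argument will be the derivative of a polynomial $P_i(\tau,X)$ of degree at most two. In particular, the inputs $1=\tau'$ and $\tau=(\tau^2/2)'$ are available. The equations are

$$u_i=\ell_i^+,\qquad \ell_i=\partial_\tau P_i+\sum_k(\partial_kP_i)u_k.\tag{7}$$

There are three groups of gates.

*The clock.* Put $y=\min\{8\tau,1\}$ and

$$S_N(y)=\operatorname{dist}\big(y+\tfrac1{2N},\tfrac2N\mathbf Z\big)-\tfrac1{2N}.$$

This wave has absolute value $\operatorname{dist}(y,\mathbf Z/N)$ and sign $(-1)^{\lfloor Ny\rfloor}$. It needs $O(\log N)$ gates, because $\operatorname{dist}(v,h\mathbf Z)=\frac h2-|\operatorname{dist}(v,2h\mathbf Z)-\frac h2|$. For a power of two $N_1\ge2N$, chosen below, the clock computes

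$$a'=64NN_1S_{N_1},\qquad \omega_0=64NN_1\min\{S_{N_1}^+,S_N^+\},\qquad \omega_1=64NN_1\min\{S_{N_1}^+,S_N^-\}.$$

Here $\omega_0,\omega_1$ are gate outputs, and $a$ is the difference of the variables of two gates with outputs $(a')^\pm$.

Split $[0,\frac18]$ into $N$ equal phases, numbered from $0$. Since $|S_{N_1}|\le|S_N|$, the pair $(\omega_0,\omega_1)$ equals $((a')^+,0)$ in even phases and $(0,(a')^+)$ in odd phases. Both signals vanish for $\tau\ge\frac18$. Each positive bump of $a'$ has integral $2N/N_1$. Thus $0\le a\le2N/N_1$, while $(a')^+$ has integral $1$ over every phase.

*The processor.* It has two registers $R^0,R^1\in\mathbf R^4$ and implements

$$(R^0)'=\operatorname{clip}\big(\hat f(\omega_0,(aR^1)'),\omega_0\big),\qquad (R^1)'=\operatorname{clip}\big(\hat f(\omega_1,(aR^0)'),\omega_1\big).\tag{8}$$

Precisely, it is a circuit with inputs $\omega_0,\omega_1,(aR^0)',(aR^1)'$, whose last gates output the positive and negative parts of the right-hand sides. The register $R^j$ stands for $r_j$ plus the difference of the corresponding gate variables.

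In an even phase, (8) is solved by keeping $R^1$ constant and setting $(R^0)'=\omega_0f(R^1)$. Indeed, $(aR^1)'=\omega_0R^1$ wherever $\omega_0>0$, and $\|f(r_j)\|_\infty\le1$. Odd phases are symmetric. By Lemma 2 we obtain a $C^1$ solution whose registers stay in $[0,1]^4$, with $R^0=r_N$ for $\tau\ge\frac18$.

The circuit of the processor does not depend on $N$, $N_1$ or $w$. For processor gates $i,k$, the derivative $\partial_iP_k$ differs from $L_{ki}$ by a fixed multiple of $a$. By (5), we can fix the ratio $N_1/N$ so that, along the solution,

$$\sum_kb_k|\partial_iP_k|\le b_i/8,\tag{9}$$

where $i,k$ range over the processor. The same inequality holds within the clock, with its own priorities.

Let $Q\ge2$ be an integer bounding the number of gates introduced so far, their priorities, the sum of the absolute coefficients of each $P_i$, and all $u_i$ and $|\partial_kP_i|$ along the solution. Since $|a'|\le32N$, such a $Q$ is computable in polynomial time. Let $\delta>0$ be a rational number below a sufficiently small absolute constant, and put $\rho=\delta/Q^2$.

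*The amplifier.* Put $\delta_j=4^{-j}\delta$, and let $j_0$ be the least index with $\delta_{j_0}\le\rho^3$. Put $\tau_j=\frac14+\delta_j$ and $I_j=[\tau_j,\tau_j+2\delta_j]$. The intervals $I_{j_0},\dots,I_1$ are disjoint and lie in this order in $(\frac14,\frac38)$.

Let $Z_{j_0+1}$ denote the first coordinate of $R^0$. For $1\le j\le j_0$, add two gates with variables $W_j,Z_j$ and polynomials

$$P_{W_j}=\tfrac12(\tau-\tau_j-\delta_j)^2,\qquad P_{Z_j}=\delta_j^{-1}(\tau-\tau_j)Z_{j+1}-\delta_j^{-2}(2W_j-P_{W_j}).$$

Let $\Gamma$ be the graph of the resulting solution $X(\tau)$.

**Lemma 3.** *Along $\Gamma$, the argument of $Z_j$ is negative outside $I_j$, and $0\le Z_j'\le1/\delta_j$. After $I_j$ we have $Z_j=\mathcal L(w)$. Near $\Gamma$, equations (7) define $u$ as a locally Lipschitz function of $(\tau,X)$.*

*Proof.* The argument of $Z_j$ is

$$\delta_j^{-1}\big(Z_{j+1}+(\tau-\tau_j)Z_{j+1}'\big)-\delta_j^{-2}|\tau-\tau_j-\delta_j|.$$

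For $j=j_0$ and $\tau\le\frac18$, this is at most $(1+Q)/\delta_j-1/(8\delta_j^2)<0$. In all other cases, downward induction gives $0\le Z_{j+1}\le1$ and $(\tau-\tau_j)Z_{j+1}'\le0$, so the argument is negative outside $I_j$. On $I_j$ we have $Z_{j+1}=\mathcal L(w)$. Thus $Z_j'$ vanishes if $\mathcal L(w)=0$, and is a triangular bump of height $1/\delta_j$ and area $1$ otherwise.

By (9), the processor equations define a contraction near $\Gamma$ in the norm $\sum b_i|u_i|$. All other equations are solved by substitution. ∎

We now define the objectives, using the following parameters. The last column bounds $u_i$ along $\Gamma$.

| gate $i$ | $\pi_i$ | $\eta_i$ | $M_i$ | $\bar u_i$ |
|---|---|---|---|---|
| clock | $\rho^{10}b_i$ | $\rho^6$ | $\rho^9b_i$ | $Q$ |
| processor | $\rho^{20}b_i$ | $\rho^{11}$ | $\rho^{19}b_i$ | $Q$ |
| $W_j$ | $\delta_j^7$ | $\delta_j^4$ | $\delta_j^6$ | $1$ |
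| $Z_j$ | $\delta_j^{10}$ | $\delta_j^6$ | $\delta_j^9$ | $1/\delta_j$ |

They satisfy

$$\eta_i^2\bar u_i\le\pi_i/8,\qquad \eta_i\bar u_i\le1/2,\qquad \sum_i\pi_i\bar u_i=O(\delta).\tag{10}$$

The coordinates of $x$ are $\tau$, placed first, and the numbers $\eta_iX_i$, with the one for $Z_1$ placed last. The objectives are

$$F_0=\tfrac12(\tau-\tfrac12)^2+\sum_i\big(\tfrac12\eta_i^2X_i^2+\pi_iX_i\big),\qquad F_0-M_iX_i,\qquad F_0-M_i(X_i-P_i).\tag{11}$$

**Lemma 4.** *At a point of $\Gamma$, let $A\subset\{k:\ell_k\ge0\}$ and $\tilde\pi_i\in[\frac34\pi_i,\frac32\pi_i]$. The system*

$$\mu_i=\tilde\pi_i+\sum_{k\in A}\mu_k\,\partial_iP_k\qquad\text{for all gates }i\tag{12}$$

*is nonsingular. Its solution satisfies $\mu_i\ge\pi_i/4$ and $\sum_i\mu_i/M_i\le1/2$.*

*Proof.* We claim that $\sum_{k\in A}\pi_k|\partial_iP_k|\le\pi_i/4$, except when $i=Z_{j+1}$ with $j<j_0$ and $Z_j\in A$.

- For a clock gate, use (9). The processor adds at most $Q^3\rho^{20}\le\pi_i/8$.
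- For a processor gate, use (9). The gate $Z_{j_0}$ belongs to $A$ only on $I_{j_0}$, and adds at most $2\delta_{j_0}^{10}\le\pi_i/8$.
- For $W_j$, the sum is at most $2\delta_j^8$.
- For a nonexceptional gate $Z_j$, the sum is zero.

In the exceptional case $\tau\in I_j$. Hence $i\notin A$ by Lemma 3, and the only coefficient in the sum in (12) that can be nonzero is $(\tau-\tau_j)/\delta_j\in[0,2]$.

The equations with $i\in A$ therefore define a contraction of ratio $1/4$ in the norm $\max_i|\mu_i|/\pi_i$, and their solution has $|\mu_i|\le2\pi_i$. Substitution gives $\pi_i/4\le\mu_i\le O(\pi_i)$ for every gate. In the exceptional case we use here the sign of the coefficient and $\delta_j=4\delta_{j+1}$. Finally,

$$\sum_i\mu_i/M_i=O\Big(Q\rho+\sum_j\delta_j\Big)=O(\delta).\qquad∎$$

**Theorem 1.** *For every rational $\varepsilon\in(0,\frac14]$ there is $\gamma>0$ with the following property. For every $\mathcal L\in\mathrm{EXPTIME}$ one can compute from a word $w$, in polynomial time, objectives*

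$$F_i(x)=\tfrac12\big\|x-(\tfrac12,0,\dots,0)\big\|^2+q_i(x),$$

*where each $q_i$ is a rational polynomial of degree at most two whose absolute coefficients sum to at most $\varepsilon$, such that:*

*(a) system (2) and the Euclidean system each have a unique solution from $x(0)=0$;*

*(b) both solutions converge to the same Pareto optimal point $x^*$;*

*(c) $x_n^*=\gamma$ if $w\in\mathcal L$, and $x_n^*=0$ otherwise.*

*Proof.* Take the objectives (11). In the coordinates $x$, the absolute coefficients of $M_iX_i$ and $M_iP_i$ sum to $O(Q^2\rho^3)$ for a clock gate and to $O(\delta_j^2)$ for an amplifier gate. For a processor gate they sum to $O(Q^2\rho^{19-6-11})$, since each quadratic monomial is a clock variable times a processor variable. Also $\sum\pi_i/\eta_i=O(\delta)$. The required form follows by taking $\delta=\varepsilon/K_0$ for a large absolute integer $K_0$. All Hessian eigenvalues then lie in $[1-2\varepsilon,1+2\varepsilon]$.

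We treat both systems together, with $D=I$ and $m_i=1$ in the Euclidean case. Near $\Gamma$, which lies in $\operatorname{int}B$ by (10), define the locally Lipschitz functions

$$v=(1,(\eta_iu_i)_i),\qquad \kappa=-\frac{\nabla F_0^Tv}{\|D^{-1}v\|^2}=\frac{\frac12-\tau-\sum_i(\pi_i+\eta_i^2X_i)u_i}{\|D^{-1}v\|^2}.$$

We claim that $d(x)=\kappa v$ at all points sufficiently near $\Gamma$ where $\kappa\ge0$.

At such a point $\kappa\le1$. Put $A=\{i:\ell_i>0\}$ and

$$\tilde\pi_i=\pi_i+\eta_i^2(X_i+\kappa u_i/m_i).$$

By (10), $\tilde\pi_i\in[\frac34\pi_i,\frac32\pi_i]$. Near a given point of $\Gamma$, the set $A$ contains only gates whose argument at that point is nonnegative. By Lemma 4 and continuity, (12) has a positive solution with $\sum\mu_i/M_i<1$.

Assign the multiplier $\mu_i$ to the ratchet $X_i-P_i$ if $i\in A$, and to the ratchet $X_i$ otherwise. By (7), all ratchets have nonnegative derivative along $v$, and the chosen ones have derivative zero. Equations (12) are exactly the gate components of the first equation of (4) for $d=\kappa v$. The residual of that equation is orthogonal to $v$ by the definition of $\kappa$, so its $\tau$-component also vanishes. Lemma 1 proves the claim.

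On $\Gamma$, (10) gives $\kappa>0$ for $\tau\le\frac38$, while $\kappa\le0$ at $\tau=\frac12$. Let $x^*$ be the first zero of $\kappa$ on $\Gamma$; it does not depend on $D$. The solution of $\dot x=\kappa v$ from $0$ follows $\Gamma$ and tends to $x^*$ without reaching it. Near each point of this orbit, $d$ equals the Lipschitz field $\kappa v$. This proves (a) and convergence.

Since $d(x^*)=0$, the point $x^*$ is the unique minimizer of a strongly convex weighted sum of the objectives. It is therefore Pareto optimal. Lemma 3 gives (c) with $\gamma=(\delta/4)^6$. ∎

**Corollary 1.** *For the class of objectives in Theorem 1, approximating the limit from $0$ within $\gamma/3$ is EXPTIME-hard, even under the promise that the trajectory is unique. Neither system has an efficient a priori scalarization of accuracy $\gamma/3$ on this class.*

*Proof.* Such an approximation decides $\mathcal L$, and $\mathrm P\ne\mathrm{EXPTIME}$ by the time hierarchy theorem [16]. ∎

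## 4 Linear objectives

With linear objectives, only the scaling $D$ depends on the current point. We use it to keep time and to read counters.

Let $\Psi$ be a Boolean formula in an even number $q$ of variables, of length $|\Psi|\ge q$. Put $V_0=\Psi$ and

$$V_j(b)=\operatorname{NOR}\big(V_{j-1}(b0),V_{j-1}(b1)\big),\qquad b\in\{0,1\}^{q-j}.$$

The bit $V=V_q$ is the truth value of $\forall b_1\exists b_2\cdots\exists b_q\,\Psi$. Deciding it is PSPACE-complete [16].

Take counters $c_0,\dots,c_q$, initially zero. The program $\mathcal E_0^\pm(b)$ adds $\pm\Psi(b)$ to $c_0$. The program $\mathcal E_j^\pm(b)$ is

$$\mathcal E_{j-1}^+(b0);\quad \mathcal E_{j-1}^+(b1);\quad \text{add }\pm1\text{ to }c_j\text{ if }c_{j-1}=0;\quad \mathcal E_{j-1}^-(b0);\quad \mathcal E_{j-1}^-(b1).$$

If the lower counters start at zero, it restores them and adds $\pm V_j(b)$ to $c_j$. Thus $\mathcal E_q^+$ ends with $c_q=V$, and its counters stay in $\{0,1,2\}$. Pad it with idle instructions to length $N=4^{q+1}$, so that instructions $0$ and $N-1$ are idle.

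Let $e_j^\pm(k)=1$ if instruction $k$ addresses $c_j$ with sign $\pm$ and, when $j=0$, has $\Psi(b)=1$. Otherwise let $e_j^\pm(k)=0$. These bits are computable in polynomial time from the binary digits of $k$.

Put $\gamma_0=10^{-4}N^{-5}$ and $\mathcal G=\{i/N^2:1\le i<N^2\}$. We can build in polynomial time circuits $E_j^\pm$ with values in $[0,1]$ such that

$$E_j^\pm(\tau)=e_j^\pm\big(\min\{\lfloor N\sqrt\tau\rfloor,N-1\}\big)\quad\text{if }\tau\ge0\text{ and }\operatorname{dist}(\tau,\mathcal G)\ge\gamma_0.$$

To do so, extract $2\log_2N$ digits by $a_l=\operatorname{sat}((\tau-\sum_{i<l}2^{-i}a_i-2^{-l})/\gamma_0)$, and apply a Boolean circuit to them.

The coordinates of our problem are:

- a reference coordinate $x_{\rm r}$ and a clock coordinate $x_{\rm c}$;
- a pair $x_j^+,x_j^-$ for each counter;
- triples $y_l^+,y_l^-,z_l$, for $1\le l\le r=128(|\Psi|+1)$, called *latches*;
- one coordinate $x_i$ for each gate introduced below.

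Superscript signs on these coordinates are labels. With parameters fixed below, define

$$\nu=\dot x_{\rm r},\qquad \nu\tau=\frac{\dot x_{\rm c}}{4\rho\Lambda},\qquad \nu v_j=\frac{\dot x_j^--\dot x_j^+}{p_j},\qquad \nu\bar v_l=\frac{\dot y_l^--\dot y_l^+}{p_{q+1}}.\tag{13}$$

There are $q+2$ disjoint circuits, called *blocks*. Block $j\le q$ computes

$$U_j^\pm=\min\{E_j^\pm(\tau),\operatorname{sat}(2-Nv_{j-1})\},$$

with the second term omitted for $j=0$. It ends with two *writing gates*, with arguments $20(2U_j^\pm-1)\pm v_j$. Block $q+1$ computes

$$U=\min\{(\tau-4)^+,(16-\tau)^+,\operatorname{sat}(4Nv_q-1)\},$$

and ends with $r$ writing gates, with arguments $U+\bar v_l$.

Homogenize the blocks with respect to $\nu$, so that their inputs are the right-hand sides of (13). Represent the output of gate $i$ by $u_i=\Lambda\dot x_i$. Its argument is then $\ell_i=P_i(\dot x)$ for a linear form $P_i$.

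The dimension $n$ is now fixed. Put $\Theta=2^{|\Psi|+1}n$, and call a starting point *admissible* if all $|\theta_k(0)|\le\Theta$. Let $Q$ be an integer of polynomial bit size bounding $n$, $\Theta$, $1/\gamma_0$, and the coefficients and priorities of the blocks. Put

$$\rho=Q^{-k_0},\qquad p_j=\rho^{j+2},\qquad p=p_{q+1},\qquad \Lambda=p^{-10},\qquad \epsilon=(3Q\Lambda)^{-2},$$

and $\pi_i=p_j^2b_i$ for a gate of block $j$. We write $\tilde O(a)$ for a quantity bounded in absolute value by $Q^{O(1)}a$, with exponent independent of $k_0$. The integer $k_0$ is a sufficiently large absolute constant.

Define

$$F_0=-x_{\rm r}-\frac\rho\Lambda x_{\rm c}-\sum_j(x_j^++x_j^-)-\sum_l(y_l^++y_l^-)+\Lambda\sum_i\pi_ix_i.$$

The other objectives are $F_0-4nG$, where $G$ runs over the ratchets

$$\Lambda x_i,\qquad \Lambda x_i-P_i(x),\qquad y_l^+-y_l^-+\epsilon z_l.$$

We denote their multipliers by $\alpha_i$, $\beta_i$ and $\mu_l$, respectively. In the next three lemmas, $x(t)$ is the solution of (2) from an admissible point.

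**Lemma 5.** *At all times, $\dot x$ satisfies (4) with multipliers at most $1$. Every gate has $u_i=\ell_i^+$ and $\beta_i\le2\pi_i$. A writing gate has $\beta_i\le(1+\rho)\pi_i$; moreover, $\beta_i=0$ if $\ell_i<0$, and $\beta_i\ge\pi_i$ if $\ell_i>0$.*

*Proof.* Consider a point whose gate coordinates satisfy $|\theta_i|\le\Theta+1$, so that $m_i\ge(5Q)^{-2}$. Minimize $\nabla F_0^Td+\frac12\|D^{-1}d\|^2$ subject to $\nabla G^Td\ge0$ for all ratchets. The minimizer and its multipliers satisfy (4).

Multiplying (4) by $d$ gives $\|D^{-1}d\|^2=-\nabla F_0^Td$. Hence $\sum\pi_iu_i\le\sum_k(|d_k|-d_k^2)\le n$, where $k$ runs over the coordinates that are not gates. The component of (4) for gate $i$ is

$$\alpha_i+\beta_i=\pi_i+\sum_kL_{ki}\beta_k+\frac{u_i}{\Lambda^2m_i}.$$

Since $\pi_i\ge p^2$, the last term lies in $[0,\rho\pi_i]$. Backward induction with (5) gives $\pi_i/2\le\alpha_i+\beta_i\le2\pi_i$. One of the two constraints of the gate is therefore tight, and $u_i=\ell_i^+$. For a writing gate the sum over $k$ is zero, which gives the assertions about $\beta_i$.

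If $\mu_l\ge1$, then $y_l^+$ has positive velocity, $y_l^-$ has nonpositive velocity and $z_l$ has positive velocity. This contradicts complementarity. So all multipliers are at most $1$. There are at most $2n$ ratchets, so Lemma 1 applies, with $\lambda_0\ge1/2$.

While the solution stays in this region, the gate coordinates are nondecreasing and $F_0$ is nonincreasing. Thus

$$0\le x_i(t)-x_i(0)\le\frac{2n}{\Lambda\pi_i}<(5Q)^{-2}.$$

Each $\theta_i$ changes by less than $1$, and the solution never leaves the region. ∎

Put $T=\Lambda\,m(\theta_{\rm c}(0))^{-1/2}$, so that $\Lambda\le T\le3Q\Lambda$.

**Lemma 6.** *If $V=0$, then $U=0$ at all times. If $V=1$, then $U=1$ on $[\frac52T,\frac72T]$.*

*Proof.* Lemma 5 and the remaining components of (4) give

$$\dot\theta_{\rm r}=1+\tilde O(\rho),\qquad \dot\theta_{\rm c}=\frac\rho\Lambda(1+\tilde O(\rho)),\qquad \dot\theta_j^\pm=1\pm p_j\varphi_j.$$

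Here $\varphi_j=(\beta_j^+-\beta_j^-)/p_j^2+\tilde O(\rho^2)$, where $\beta_j^\pm$ belong to the writing gates of block $j$ and the error comes from block $j+1$. In particular, $\nu>0$ and $|\varphi_j|\le2$.

*Reading the time.* By (6), $\nu=(1+\tilde O(\rho))/(4t^2)$ for $t\ge\rho T$. Up to time $5T$, the coordinate $\theta_{\rm c}$ changes by $\tilde O(\rho)$. Hence

$$\tau=(t/T)^2(1+\tilde O(\rho))\qquad(\rho T\le t\le5T).\tag{14}$$

For $t\le\rho T$, (6) gives $\nu\ge\frac12(7\rho T)^{-2}$, so $\tau=O(\rho^2)$. For $t\ge5T$, the bound on $(m^{-1/2})'$ gives

$$\tau\ge(1-\tilde O(\rho))\frac{(t/T)^2}{(1+4\rho t/\Lambda)^2}>16,$$

since the fraction increases with $t$. Consequently $U=0$ outside $[T,5T]$.

*Reading a counter.* Put $\Phi_j(t)=\int_0^t\varphi_j$, so that $\theta_j^\pm=\theta_j^\pm(0)+t\pm p_j\Phi_j$. For $t\ge\rho T$, both $\Theta/t$ and $t^{-1/2}$ are at most $p^2$. Therefore (6) yields

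$$\dot x_j^\pm=\frac1{4t^2}\Big(1\pm p_j\varphi_j\mp\frac{2p_j\Phi_j}t+O(p_j^2)\Big),\qquad v_j=\frac{4\Phi_j}t-2\varphi_j+\tilde O(\rho).\tag{15}$$

Thus $|v_j|\le13$. By Lemma 5, for these times,

$$\varphi_j=U_j^+-U_j^-+\tilde O(\rho)\quad\text{whenever }U_j^+,U_j^-\in\{0,1\}.\tag{16}$$

*Running the program.* Let slot $k$ be $[kT/N,(k+1)T/N)$, with slot $N-1$ extended to $5T$. Call $t\in[\rho T,5T]$ *good* if $\operatorname{dist}((t/T)^2,\mathcal G)\ge2\gamma_0$. The other times in $[0,5T]$ have measure at most $(\rho+4N^3\gamma_0)T$. At a good time in slot $k$, (14) gives $E_j^\pm(\tau)=e_j^\pm(k)$.

We prove by induction on $j$ that, at every good time, $U_j^\pm\in\{0,1\}$ and $U_j^+-U_j^-$ is the increment of $c_j$ made by the current instruction. For $j=0$ this is the definition.

Suppose it holds for $j$. Integrating (16), and using $|\varphi_j|\le2$ at the other times, gives

$$\Big|\Phi_j(t)-\frac TNc_j\Big|\le\frac T{100N^2}$$

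in every slot that leaves $c_j$ unchanged. At good times $t\ge T/N$ in such a slot, (15) then gives

$$|Nv_j-4c_jT/t|\le1/10.\tag{17}$$

If the instruction addresses $c_{j+1}$, then $T/N\le t\le T$. By (17), $\operatorname{sat}(2-Nv_j)$ equals $1$ when $c_j=0$ and $0$ otherwise. For other instructions $U_{j+1}^\pm=0$. This completes the induction.

All times in $[T,5T]$ are good, and there (17) holds with $c_q=V$. Hence $\operatorname{sat}(4Nv_q-1)=V$ on this interval. The lemma follows from (14). ∎

**Lemma 7.** *If $V=1$, then $z_l(t)\to1$ for every $l$. If $V=0$ and $|y_l^+(0)|\le y_l^-(0)$, then $z_l$ is constant.*

*Proof.* Fix a latch. Let $\beta$ be the multiplier of its writing gate, and put $g=\beta/p+\mu_l\ge0$ and $Y=\int_0^tg$. By (4), its $\theta$-coordinates satisfy

$$\theta^\pm=\theta^\pm(0)+t\pm Y,\qquad \dot\theta_z=\epsilon\mu_l.$$

Suppose $V=0$ and $|y_l^+(0)|\le y_l^-(0)$. Then (6) gives $m(\theta^-)\le e^{8Y}m(\theta^+)$. If $g>0$, complementarity and $U=0$ imply $\dot y_l^+\le\dot y_l^-$, that is, $(1+g)m(\theta^+)\le(1-g)m(\theta^-)$. Hence $\dot Y=g\le\tanh(4Y)\le4Y$. It follows that $Y\equiv0$, and $z_l$ is constant.

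Suppose $V=1$. It suffices to show that $\int_0^\infty\mu_l=\infty$. Otherwise, since $\beta/p\le2p$, both $y_l^+$ and $y_l^-$ tend to $1$. The ratchet $y_l^+-y_l^-+\epsilon z_l$ is nondecreasing, so at all times

$$y_l^+-y_l^-\le2\epsilon\le2T^{-2}.$$

Let $t\in[\frac52T,\frac72T]$. If $Y\ge\Theta+100$, then $[\theta^-,\theta^+]$ contains $[t-100,t+100]$, where $m\ge(9T)^{-2}$. This contradicts the last inequality, so $Y<\Theta+100$.

By (6) we now have $m(\theta^\pm)=(1+O(p^2))/(4t^2)$. If $g\le p/4$, then $\bar v_l\ge-\frac12-\tilde O(\rho)$. Since $U=1$, the writing gate has a positive argument, and Lemma 5 gives $g\ge p$, a contradiction. Thus $g>p/4$ throughout the interval. This gives $Y(\frac72T)\ge pT/4>\Theta+100$, again a contradiction. ∎

**Theorem 2.** *From $\Psi$ one can compute in polynomial time rational linear objectives on $B$, with distinguished coordinates $z_1,\dots,z_r$, that have the following property. There is a set $\Omega\subset\operatorname{int}B$, containing $0$ and of relative volume at least $1-2^{-|\Psi|}$, such that the solution of (2) from each point of $\Omega$ converges to a Pareto optimal point $x^*$ with*

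$$\frac1r\sum_lz_l^*=1\ \text{ if }V=1,\qquad \frac1r\sum_lz_l^*\le\frac{15}{16}\ \text{ if }V=0.$$

*From the centre, $z_1^*=V$. Hence, for linear objectives, the promise problem of deciding whether a given coordinate of the limit from $0$ equals $0$ or $1$ is PSPACE-complete.*

*Proof.* Let $\Omega$ consist of the admissible points for which at least $r/16$ latches satisfy $|y_l^+|\le y_l^-$ and $z_l\le0$. By (6), $1-|x_k|\le1/|\theta_k|$, so a uniform point is inadmissible with probability at most $n/\Theta$. The latches satisfy the condition independently, each with probability $1/8$. By Hoeffding's inequality, fewer than $r/16$ do so with probability at most $e^{-r/128}$. This proves the volume bound. Proposition 1 and Lemma 7 give convergence and the stated values.

To obtain Pareto optimality, take $H$ from Proposition 1(b) and append the objectives $2F_0\pm x_k/H$ for all $k$. Their derivatives along the solution are at most $-\sigma^2$. They can therefore receive weight zero, and the solution is unchanged.

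By Lemma 5, $\dot\theta$ stays in the compact convex set $\{-J^T\lambda:\lambda\in\Sigma,\ \lambda_0\ge\frac12\}$. So $\theta(t)/t$ has an accumulation point $-J^T\lambda$ in this set. Wherever this vector has a nonzero component, the corresponding coordinate of $x^*$ equals its sign. Thus $x^*$ minimizes $\lambda^TF$ on $B$. If $F(x)\le F(x^*)$, it follows that $F_0(x)=F_0(x^*)$, and the appended objectives force $x=x^*$.

Membership in PSPACE is Proposition 1(c). ∎

Theorem 2 bears on the multistart strategy suggested in [15]. Unless $\mathrm{PSPACE}=\mathrm{BPP}$, no randomized polynomial-time algorithm can sample, to accuracy $1/40$ in the maximum norm, the limit from a uniformly random start.

Moreover, the last argument of the proof shows that every minimizer of $F_0$ is Pareto optimal. Hence every $z\in[-1,1]^r$ occurs in the Pareto set. Yet when $V=1$, a random start finds a point with $z\ne(1,\dots,1)$ with probability at most $2^{-|\Psi|}$.

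## 5 The computational method

Algorithm A of [15], run without its stopping test, starts from $x^0\in\operatorname{int}B$ and $\lambda_i^0=1/s$. With $J$ and $D$ evaluated at $x^k$ and $\sigma_k=\|DJ^T\lambda^k\|$, it iterates

$$x^{k+1}=x^k-hD^2J^T\lambda^k,\qquad \lambda_i^{k+1}=\lambda_i^k\Big(1-\epsilon h\big[(JD^2J^T\lambda^k)_i-\sigma_k^2\big]\Big).\tag{18}$$

The choice in [15] is $\epsilon=h$. In this section, constants depend only on $F$.

**Theorem 3.** *Let the $F_i$ be convex and $C^2$ near $B$. There is $h_0>0$ such that, for $0<h\le h_0$ and $0<\epsilon\le1$, the iterates (18) remain interior. Moreover, there is a vector $\varrho=F(x^0)+O(h)$ such that every accumulation point of $(x^k)$ minimizes on $B$ the function*

$$\Phi(x)=\frac1\epsilon\log\Big(\frac1s\sum_ie^{\epsilon(F_i(x)-\varrho_i)}\Big).$$

*For $\epsilon=h$, every accumulation point minimizes $\frac1s\sum_iF_i$ up to $O(h)$, whatever the starting point.*

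*Proof.* The bracket in (18) is $O(\sigma_k)$, and $|x_j^{k+1}-x_j^k|\le h\sigma_k(1-(x_j^k)^2)$. For small $h$, the points therefore stay interior and the weights stay positive, with sum $1$. Taylor's formula gives

$$\log\lambda_i^{k+1}-\log\lambda_i^k=\epsilon\big[F_i(x^{k+1})-F_i(x^k)+h\sigma_k^2+O(h^2\sigma_k^2)\big].$$

With $S_k=h\sum_{j<k}\sigma_j^2$, summation yields

$$s\lambda_i^k=\exp\big(\epsilon[F_i(x^k)-\varrho_i^k+S_k]\big),\qquad \varrho^0=F(x^0),\qquad \varrho^{k+1}-\varrho^k=O(h^2\sigma_k^2).\tag{19}$$

Choosing $i$ with $\lambda_i^k\le1/s$ gives $(1-O(h))S_k\le O(1)$. Hence $S_k\to S=O(1)$, $\sigma_k\to0$, and $\varrho^k\to\varrho=F(x^0)+O(h)$. By (19), $\Phi(x^k)\to-S$ and $J^T\lambda^k-\nabla\Phi(x^k)\to0$.

Since $\sigma_k\to0$, the diagonal entries of $D$ change by factors $1+o(1)$ along step $k$. Thus $\theta^{k+1}-\theta^k=-h\nabla\Phi(x^k)+o(1)$. For any $z\in\operatorname{int}B$, convexity of $\psi$ and $\Phi$ gives

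$$\mathcal D(z,x^{k+1})-\mathcal D(z,x^k)\le(\theta^{k+1}-\theta^k)^T(x^{k+1}-z)\le h(\Phi(z)+S)+o(1).$$

As $\mathcal D\ge0$, we must have $\Phi(z)\ge-S$. So $-S$ is the minimum of $\Phi$ on $B$. Finally, $\Phi=\frac1s\sum_i(F_i-\varrho_i)+O(\epsilon)$ on $B$, which gives the last assertion. ∎

On smooth convex problems, then, Algorithm A with small steps solves a scalar problem that is essentially fixed at the start, while no polynomial-time scalarization reproduces the flow (2) on all such problems. We have not determined the complexity of the flow for a fixed number of objectives or for small integer coefficients. We also have no upper bound matching Theorem 1.
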